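\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=.9in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ICM}{\mathrm{ICM}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\title{An Unregularized $\chi^2$ Wald Test with the Detection Boundary\\ of Smooth-Kernel ICM Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
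Integrated Conditional Moment (ICM) statistics are degenerate under correct specification, and their null distributions are not pivotal. Jiang and Tsyawo obtain a $\chi^2$ Wald test by adding a linear term, at the cost of a regularized inverse and an $n^{-1/4}$ rate in directions orthogonal to that term. This paper removes both costs. For every ICM kernel with rapidly decaying features, such as the Gaussian kernel on bounded covariates, and every $\varepsilon\in(0,1)$, we construct a fixed scalar metric whose square is within a factor $1\pm\varepsilon$ of the ICM metric. With $iid$ data and moment, smoothness and variance conditions, its ordinary delta-method Wald statistic converges to $\chi^2_1$ whenever $n\,\ICM\to0$ and diverges whenever $n\,\ICM\to\infty$. This is the detection boundary of the classical ICM test. The metric is a geometric mean over a fractal set of instruments. Its analysis combines the Pillai--Meng identity with a new noncentral inequality. A converse shows that the fractal is needed. For two moments, a continuous, homogeneous, omnibus metric that is $C^2$ outside a closed null cone and has a pivotal Wald statistic must be singular along a Cantor set of directions.

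\vspace{0.4cm}
\noindent\textit{Keywords:} specification test, omnibus, pivotal, singular Wald test, Pillai--Meng identity

\vspace{0.2cm}
\noindent\textit{JEL classification: C12, C21, C52}
\end{abstract}

\section{Introduction}

Most hypotheses in empirical work are tested by dividing an estimate by its standard error. It would be natural to test a model in the same way: estimate one number that measures misspecification, and refer its squared $t$-ratio to the $\chi_1^2$ table. This paper asks whether such a number exists.

The conditional moment (CM) tests of Newey (1985) have $\chi^2$ limits, but they miss every alternative that satisfies their finitely many moments. Smoothing tests, such as that of Zheng (1996), are consistent and pivotal, but they need a bandwidth and miss alternatives at distance $n^{-1/2}$. The ICM metric of Bierens (1982) vanishes only under correct specification and detects such alternatives. However, it is a squared norm, so its gradient vanishes under the null. The resulting limit is a weighted sum of $\chi^2$ variables with unknown weights (Bierens and Ploberger, 1997).

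Jiang and Tsyawo (2022) give the closest answer. They pair the ICM metric with a linear moment and obtain a consistent Wald test with a $\chi^2_1$ limit. The covariance matrix of the pair is singular under the null, so its inverse must be regularized. The test has trivial power against $n^{-1/2}$ departures orthogonal to the linear moment, and it detects those directions only at rate $n^{-1/4}$. They conclude by noting the need for regularization and asking whether another formulation has better properties.

We answer this question for kernels with rapidly decaying features, a class that includes the original kernel of Bierens. The results on testing assume $iid$ data, standard moment and smoothness conditions, and nonvanishing variances of the moments involved. There are three contributions.

First, the ICM metric can be made pivotal by an arbitrarily small relative perturbation. We construct a scalar metric $\delta$, depending neither on $n$ nor on the data, such that
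\[
(1-\varepsilon)\,\ICM\le\delta^2\le(1+\varepsilon)\,\ICM .
\]
Its squared plug-in estimate, divided by the delta-method variance, is asymptotically $\chi_1^2$ under the null. The statistic is symmetric in the observations whenever the parameter and influence-function estimators are. It uses no regularization, sample splitting or resampling. Estimated parameters, endogenous regressors and unknown heteroskedasticity are allowed.

Second, this Wald test has the detection boundary of the classical ICM test. Along any sequence of distributions satisfying the assumptions, its power tends to one if $n\,\ICM\to\infty$ and to the nominal level if $n\,\ICM\to0$. Its local power function has positive curvature, given by an explicit formula, in every direction that is not tangent to the model.

Third, the unusual form of $\delta$ is forced. Consider a continuous, homogeneous, omnibus metric of two moments that is $C^2$ outside a closed null cone. If its Wald statistic is pivotal, then the metric has unbounded variation on the circle and is singular along a Cantor set of directions. In particular, no norm of this kind has a pivotal Wald statistic. We also show that, for finitely many moments, all homogeneous $\chi_1^2$ statistics have the same local power on average over directions. Hence none dominates another.

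The construction starts from a theorem of Pillai and Meng (2016), conjectured by Drton and Xiao (2016) after work of Glonek (1993). It states that a weighted geometric mean of the absolute values of finitely many centered normal variables has a $\chi_1^2$ Wald statistic, whatever their correlations. Such a mean vanishes as soon as \emph{one} moment does, whereas a specification metric must vanish only when \emph{all} of them do. Averaging over a diffuse family of instruments repairs this, but some sample moments are then zero and the identity no longer applies. We use a family that is thin enough for the identity and rich enough to reproduce the ICM norm. The power results require a noncentral counterpart of the identity, which we prove and which appears to be new.

Several other devices lead to tabulated critical values. Bierens (1990) uses one instrument, chosen at random or by penalized maximization. Stute, Thies and Zhu (1998) and Khmaladze and Koul (2004) apply martingale transforms to the residual process. Kim and Ramdas (2024) and Li and Song (2025) split the sample. The two-sample statistic of Chatterjee and Ramdas (2025) depends on an ordering of the data. Delgado and Raiola (2026) obtain $\chi^2$ tests from partitions of the covariate space, and Antoine and Lavergne (2026) give a conservative specification test based on a pivotal ICM statistic. None of these is the Wald test of a fixed omnibus metric. Dufour, Renault and Zinde-Walsh (2013) and Bei and Navjeevan (2026) study degeneracy for polynomial or twice differentiable functionals, and our metric lies outside those classes.

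Section \ref{sec:frame} constructs the metric. Section \ref{sec:test} defines the test, derives its size and power, and compares it with other Wald tests. Section \ref{sec:conc} concludes. All proofs are in the supplementary material.

\paragraph{Notation:} $\E_n$ is the sample mean and $W^\dagger$ is an independent copy of $W$. The variable $\sN$ is standard normal, with density $\phi$. The letter $C$ denotes a constant that does not depend on $n$ and may change between lines. For real sequences, $\ip gx=\sum_kg_kx_k$ and
\[
\|x\|^2=\sum_kx_k^2,\qquad\|x\|_+^2=\sum_kk^{412}x_k^2,\qquad\|g\|_-^2=\sum_kk^{-412}g_k^2 .
\]
The last two norms define Hilbert spaces $\cH_+$ and $\cH_-$, and $|\ip gx|\le\|g\|_-\|x\|_+$. The numerical exponents are not optimized.

\section{The Framework}\label{sec:frame}

\subsection{ICM Metrics}

Let $U$ be an integrable scalar error and let $Z\in\R^{p_z}$, with $p_z$ fixed. The null hypothesis is
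\[
\mathbb H_o:\ \E[U\mid Z]=0\quad a.s.
\]

\begin{assumption}\label{a:kernel}
The kernel is $K(z,z')=\sum_{k\ge1}e_k(z)e_k(z')$, where the $e_k$ are real and measurable and $\sup_z|e_k(z)|=O(k^{-A})$ for every $A>0$. For integrable $U$, if $\E[Ue_k(Z)]=0$ for all $k$, then $\E[U\mid Z]=0$ a.s.
\end{assumption}

Write $e(z)=(e_k(z))_k$ and $m=\E[Ue(Z)]\in\cH_+$. The ICM metric is
\[
\ICM=\E[K(Z,Z^\dagger)UU^\dagger]=\|m\|^2,
\]
and it vanishes if and only if $\mathbb H_o$ holds.

The leading example is $K(z,z')=\exp(-\|\Phi(z)-\Phi(z')\|^2/2)$, with $\Phi$ bounded, measurable and one-to-one. Its features are $e^{-\|\Phi\|^2/2}\Phi^{\beta}/\sqrt{\beta!}$, indexed by multi-indices $\beta$ in order of total degree. The factorial gives the required decay. The last condition holds because a finite signed measure on a bounded set is determined by its moments. Assumption \ref{a:kernel} is preserved if $h(z)h(z')$ is added to $K$ for a bounded $h$, so a direction of interest can be given extra weight.

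\subsection{A geometric-mean characterization}

Each $g\in\cH_-$ defines a bounded instrument $g(z)=\ip g{e(z)}$, whose moment is $\E[Ug(Z)]=\ip gm$. If $g$ has independent standard normal coordinates, then $\ip gm\sim\mathcal N(0,\ICM)$. This is the Gaussian-process representation of ICM metrics (Escanciano, 2024). It implies that $\sqrt{\ICM}$ is proportional to the geometric mean of $|\ip gm|$, a fact familiar from the theory of embeddings in $L_0$ (Kalton et al., 2007). The next lemma replaces the Gaussian law by a law on a set of box dimension at most $1/10$, while changing this mean very little.

\begin{lemma}\label{lem:nu}
Let $\varepsilon\in(0,1)$ and $x_0\in\cH_+\setminus\{0\}$. There is a probability measure $\nu$ with compact support $\cC\subset\cH_-$ that has the following properties.
\begin{enumerate}[(a)]
\item For $0<t\le1$, the set $\cC$ is covered by at most $Ct^{-1/10}$ balls of radius $t$ centered in $\cC$.
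\item For every $x\in\cH_+$ with $\|x\|=1$ and every $t>0$,
\[
\int\ip gx^2\,\nu(dg)\le3,\qquad\nu\{|\ip gx|\le t\}\le5t^{1/208},\qquad\nu\{|\ip gx|>1/2\}\ge1/2 .
\]
\item The function
\begin{equation}\label{eq:delta}
\delta(x)=\exp\Big\{\int\log|\ip gx|\,\nu(dg)-\E\log|\sN|\Big\},\qquad\delta(0)=0,
\end{equation}
is continuous on $\cH_+$ and satisfies $(1-\varepsilon)\|x\|^2\le\delta(x)^2\le(1+\varepsilon)\|x\|^2$.
\item $\ip g{x_0}\ne0$ for every $g\in\cC$.
\end{enumerate}
\end{lemma}

We fix one such $\nu$ from now on. Our metric is $\delta(m)$. By (c), it vanishes if and only if $\mathbb H_o$ holds. On the open set $\cO=\{x\in\cH_+:\min_{g\in\cC}|\ip gx|>0\}$, the function $\delta$ is smooth, with
\[
\nabla\delta(x)=\delta(x)V(x),\qquad V(x)=\int\frac{g}{\ip gx}\,\nu(dg)\in\cH_- .
\]
Property (a) ensures that the sample moments lie in $\cO$ with probability tending to one.

\section{Test Statistic and Theoretical Properties}\label{sec:test}

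\subsection{The model and the test statistic}

Let $U(X;\theta)$ be a known residual function with a parameter of fixed dimension. Let $\widehat\theta_n$ estimate a true or pseudo-true value $\theta_o$, and put $U=U(X;\theta_o)$. Mean independence is the case $U(X;\theta)=X-\theta$. The distribution of the data may change with $n$, and so may $\theta_o$, $m$ and $\ICM$. The constant $M$ below does not.

\begin{assumption}\label{a:iid}
For each $n$, the observations $D_i=(X_i,Z_i)$, $i\le n$, are $iid$ with law $P_n$.
\end{assumption}

\begin{assumption}\label{a:smooth}
For $\|\theta-\theta_o\|\le1/M$, the gradient $\dot U(x;\theta)=\partial U(x;\theta)/\partial\theta$ exists and satisfies $\|\dot U(x;\theta)-\dot U(x;\theta_o)\|\le\bar L(x)\|\theta-\theta_o\|$. With $\dot U=\dot U(X;\theta_o)$, we have $\E[U^4+\|\dot U\|^2+\bar L(X)^2]\le M$.
\end{assumption}

\begin{assumption}\label{a:lin}
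$\sqrt n(\widehat\theta_n-\theta_o)=n^{-1/2}\sum_i\xi(D_i)+O_p(n^{-1/4})$, where $\E\xi=0$ and $\E\|\xi\|^4\le M$. Estimates $\widehat\xi_i$ are available with $\E_n\|\widehat\xi-\xi\|^2=O_p(n^{-1/2})$.
\end{assumption}

The estimator $\widehat m=\E_n[U(X;\widehat\theta_n)e(Z)]$ has influence function and covariance form
\[
\psi=Ue(Z)-m+\E[e(Z)\dot U^\top]\,\xi,\qquad\Omega[v]=\E\ip v\psi^2\quad(v\in\cH_-).
\]

\begin{assumption}\label{a:var}
$\Omega[g]\ge1/M$ for every $g\in\cC$.
\end{assumption}

\begin{remark}
Assumption \ref{a:var} says that estimation does not force the moment of any instrument in $\cC$ to zero. To see that it can be met, take the Gaussian kernel with $\Phi$ the coordinatewise arctangent, and take $x_0=e(-u)-2e(0)+e(u)$ for some $u\neq0$. Every $g\in\cC$ is then a real-analytic function of $z$, and it is not affine by Lemma \ref{lem:nu}(d). Consider a just-identified linear instrumental variable (IV) model with instruments affine in $Z$. This covers least squares and mean independence. There, $\ip g\psi=U\{g(Z)-l_g(Z)\}-\ip gm$ with $l_g$ affine. If $Z$ has a density and $\operatorname{Var}(U\mid Z)>0$ a.s., then $\Omega[g]>0$. By compactness of $\cC$, the assumption holds at each fixed distribution of this kind, with the same $\nu$.
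\end{remark}

Define
\[
\widehat\psi_i=U(X_i;\widehat\theta_n)e(Z_i)-\widehat m+\E_n[e(Z)\dot U(X;\widehat\theta_n)^\top]\,\widehat\xi_i,\qquad\widehat\Omega[v]=\E_n\ip v{\widehat\psi}^2 .
\]
The test statistic is the usual Wald statistic for $\delta(m)=0$:
\begin{equation}\label{eq:T}
T_n=\frac{n\,\delta(\widehat m)^2}{\widehat\Omega[\nabla\delta(\widehat m)]}
=n\Bigg/\E_n\Bigg[\bigg(\int\frac{\ip g{\widehat\psi}}{\ip g{\widehat m}}\,\nu(dg)\bigg)^2\Bigg].
\end{equation}
We set $T_n=0$ if $\widehat m\notin\cO$, and we read $1/0$ as $\infty$. At level $\alpha\in(0,1)$, the test rejects when $T_n>c_\alpha$, the $1-\alpha$ quantile of $\chi_1^2$.

\subsection{Asymptotic Distribution}

We first describe the Gaussian counterpart of $T_n$.

\begin{theorem}\label{thm:gauss}
Let $G$ be a centered Gaussian element of $\cH_+$ whose covariance form satisfies $\min_{g\in\cC}\Omega[g]>0$. For each $b\in\cH_+$, we have $b+G\in\cO$ a.s. Put $W(b)=1/\Omega[V(b+G)]$.
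\begin{enumerate}[(i)]
\item $W(0)\sim\chi_1^2$.
\item For every $b\in\cH_+$ and $s>0$,
\begin{equation}\label{eq:laplace}
\E\exp\Big\{-\frac{s^2}{2W(b)}\Big\}\ \ge\ e^{-s}=\E\exp\Big\{-\frac{s^2}{2\sN^2}\Big\}.
\end{equation}
\item Suppose that $b=\E[LG]\ne0$, where $L$ is centered and jointly Gaussian with $G$. Then \eqref{eq:laplace} is strict. Moreover, for each $c>0$, as $t\to0$,
\[
\Prob\{W(tb)>c\}=\Prob(\chi_1^2>c)+t^2\sqrt c\,\phi(\sqrt c)\,A(b)+O(t^4),\qquad A(b)=\int\frac{\ip gb^2}{\Omega[g]}\,\nu(dg).
\]
\end{enumerate}
Parts (i) and (ii) remain true if $\nu$ is replaced by any probability measure on $\cC$.
\end{theorem}

For a finitely supported measure, part (i) is Theorem 2.2 of Pillai and Meng (2016). Part (ii) is the main tool for power. It places no restriction on the size of $b$, and it bounds the contribution of any set of instruments to the standard error in terms of the $\nu$-mass of that set. Instruments whose moments happen to be nearly zero therefore cannot hide a misspecification.

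For local power, fix a null distribution $P_o$ and a bounded function $\ell(D)$ with $\E[\ell\mid Z]=0$. Consider
\[
\mathbb H_{an}(t):\quad dP_n/dP_o=1+t\ell/\sqrt n .
\]
With $U$ evaluated at $\theta_o(P_o)$, these distributions satisfy $\E_{P_n}[U\mid Z]=t\,a(Z)/\sqrt n$, where $a(Z)=\E_{P_o}[U\ell\mid Z]$. The departure that remains after estimation is
\[
a_*(Z)=a(Z)+\E_{P_o}[\dot U\mid Z]^\top\E_{P_o}[\ell\xi].
\]

\begin{theorem}\label{thm:main}
Let Assumption \ref{a:kernel} hold. In (i) and (ii), let Assumptions \ref{a:iid}--\ref{a:var} hold along $P_n$. In (iii), let them hold at $P_o$.
\begin{enumerate}[(i)]
\item If $n\,\ICM\to0$, in particular under $\mathbb H_o$, then $T_n\overset d\to\chi_1^2$.
\item If $n\,\ICM\to\infty$, in particular under any fixed alternative, then $T_n\overset p\to\infty$.
\item Suppose that $a(Z)$ is not a.s.\ a linear combination of the entries of $\E[\dot U\mid Z]$. Then $b=\E[a_*(Z)e(Z)]\neq0$. Under $\mathbb H_{an}(t)$, we have $T_n\overset d\to W(tb)$, and this law differs from $\chi^2_1$ for every $t\ne0$. The limiting power $\beta(t)$ tends to one as $|t|\to\infty$. As $t\to0$,
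\[
\beta(t)=\alpha+t^2\sqrt{c_\alpha}\,\phi(\sqrt{c_\alpha})\,A(b)+O(t^4),\qquad
A(b)\ge\frac{\E[K(Z,Z^\dagger)a_*(Z)a_*(Z^\dagger)]}{8\max_{g\in\cC}\Omega[g]}>0 .
\]
\end{enumerate}
\end{theorem}

Parts (i) and (ii) hold along arbitrary sequences, so they are uniform statements. In (ii), the direction of the alternative may change with $n$, and $n\,\ICM$ may diverge arbitrarily slowly. The classical statistic satisfies $\sqrt n\|\widehat m\|=\|\sqrt n\,m+G\|+o_p(1)$ by Lemma \ref{lem:couple}, and so it separates the same two regimes.

\begin{remark}
To second order in $t$, the power in (iii) equals that of the randomized test which draws one instrument from $\nu$ and applies its $t$-test, in the manner of Bierens (1990). We do not claim that $\beta$ equals or exceeds the local power of the bootstrap ICM test. Part (iii) gives $\beta(t)>\alpha$ for small nonzero $|t|$ and for large $|t|$. We have not proved this inequality for intermediate values.
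\end{remark}

\subsection{Comparison with other Wald tests}

A smooth metric cannot avoid a singular covariance matrix. Suppose that a $C^1$ map from $\R^d$ to $\R^r$, with $r<d$, vanishes at the origin and nowhere else. By the implicit function theorem, its Jacobian at the origin has rank less than $r$. This explains the rank deficiency in Jiang and Tsyawo (2022).

One might instead try a metric that is singular only at the origin or along a few directions. The next theorem rules this out. It concerns homogeneous metrics, that is, those which rescale when the units of $U$ change.

\begin{theorem}\label{thm:cantor}
Let $f:\R^2\to[0,\infty)$ be continuous and positive outside the origin, with $f(tx)=|t|^qf(x)$ for some $q>0$ and all real $t$. Let $f$ be $C^2$ outside a closed cone $E$ of Lebesgue measure zero. Suppose that the law of
\[
W_{f,\Sigma}=\frac{f(Y)^2}{\nabla f(Y)^\top\Sigma\nabla f(Y)},\qquad Y\sim\mathcal N(0,\Sigma),
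\]
is the same for all positive definite $\Sigma$. Then:
\begin{enumerate}[(i)]
\item this law is $\chi_1^2/q^2$;
\item $f$ has unbounded variation on the unit circle;
\item the intersection of $E$ with the unit circle contains a Cantor set, that is, a nonempty, compact, nowhere dense set without isolated points.
\end{enumerate}
\end{theorem}

\begin{remark}
All these covariance matrices occur in simple IV models. Let $Z$ be uniform on three points and let the errors be homoskedastic. Take one instrument $w(Z)$ and one regressor $w(Z)-u(Z)$. View $w$ and $u$ as vectors in $\R^3$, with $\|w\|=1$ and $u\perp w$. The three cell sums of the IV residuals lie in the plane $w^\perp$. After scaling by $n^{-1/2}$, their limiting covariance on that plane is $\operatorname{Var}(U)(I+uu^\top)/3$, which ranges over all positive definite matrices. Theorem \ref{thm:cantor} therefore constrains any metric of these moments that is to be pivotal across linear IV models.
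\end{remark}

Finally, we ask whether another $\chi_1^2$ Wald test could be uniformly more powerful. When the moments have a covariance of finite rank $d$, they can be standardized to be $\mathcal N(\mu,I_d)$ in the limit. The Wald statistic of a homogeneous metric is then a homogeneous function of degree two.

\begin{proposition}\label{prop:avg}
Let $Y\sim\mathcal N(0,I_d)$. Let $T$ be measurable, with $T(tx)=t^2T(x)$ for $t>0$ and $T(Y)\sim\chi_1^2$. Let $u$ be uniform on the unit sphere and independent of $Y$. Then, for all $\rho,c>0$,
\[
\Prob\{T(Y+\rho u)>c\}=\Prob\{(Y_1+\rho u_1)^2>c\}.
\]
Consequently, if one such statistic has at least the power of another at every $\mu$, their power functions coincide.
\end{proposition}

In finite rank, then, a $\chi_1^2$ Wald test of a homogeneous metric can only redistribute the local power of a one-moment CM test. The test of Jiang and Tsyawo (2022) places all its $n^{-1/2}$ power in one direction. The statistic \eqref{eq:T} gives a positive share of the curvature to every direction.

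\section{Conclusion}\label{sec:conc}

For smooth kernels, there is a single measure of misspecification that is uniformly close to the ICM metric in relative terms and can be tested with its ordinary standard error. The resulting $\chi_1^2$ test needs no regularization and retains the ICM detection boundary. Such a measure is necessarily rough, in the sense of Theorem \ref{thm:cantor}.

These are existence and structure results. The constants in Lemma \ref{lem:nu} are large, and we report no simulations. Two admissible measures $\nu$ give nearly the same metric but may give quite different standard errors. Three questions remain open: how to choose $\nu$ well for moderate samples, how slowly the features may decay, and whether \eqref{eq:laplace} can be strengthened to stochastic dominance of $W(b)$ over $\chi_1^2$.

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep1pt}
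\item Antoine, B. and Lavergne, P. (2026). Pivotal and identification-robust nonparametric inference in linear IV models. arXiv:2606.12185.
\item Aomoto, K. and Forrester, P. J. (2000). On a Jacobian identity associated with real hyperplane arrangements. \emph{Compositio Mathematica} 121, 263--295.
\item Bei, X. and Navjeevan, M. (2026). Inference under first-order degeneracy. arXiv:2602.07377.
\item Bierens, H. J. (1982). Consistent model specification tests. \emph{Journal of Econometrics} 20, 105--134.
\item Bierens, H. J. (1990). A consistent conditional moment test of functional form. \emph{Econometrica} 58, 1443--1458.
\item Bierens, H. J. and Ploberger, W. (1997). Asymptotic theory of integrated conditional moment tests. \emph{Econometrica} 65, 1129--1151.
\item Chatterjee, A. and Ramdas, A. (2025). A martingale kernel two-sample test. arXiv:2510.11853.
\item Delgado, M. A. and Raiola, A. (2026). Regression model checks using data-dependent partitions. arXiv:2611.36087.
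\item Drton, M. and Xiao, H. (2016). Wald tests of singular hypotheses. \emph{Bernoulli} 22, 38--59.
\item Dufour, J.-M., Renault, E. and Zinde-Walsh, V. (2013). Wald tests when restrictions are locally singular. arXiv:1312.0569.
\item Escanciano, J. C. (2024). A Gaussian process approach to model checks. \emph{Annals of Statistics} 52.
\item Glonek, G. (1993). On the behaviour of Wald statistics for the disjunction of two regular hypotheses. \emph{Journal of the Royal Statistical Society B} 55, 749--755.
\item Jiang, F. and Tsyawo, E. S. (2022). A consistent ICM-based $\chi^2$ specification test. arXiv:2208.13370, revised version.
\item Kalton, N. J., Koldobsky, A., Yaskin, V. and Yaskina, M. (2007). The geometry of $L_0$. \emph{Canadian Journal of Mathematics} 59, 1029--1049.
\item Khmaladze, E. V. and Koul, H. L. (2004). Martingale transforms goodness-of-fit tests in regression models. \emph{Annals of Statistics} 32, 995--1034.
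\item Kim, I. and Ramdas, A. (2024). Dimension-agnostic inference using cross U-statistics. \emph{Bernoulli} 30, 683--711.
\item Letac, G. (1977). Which functions preserve Cauchy laws? \emph{Proceedings of the American Mathematical Society} 67, 277--286.
\item Li, Y. and Song, X. (2025). A powerful chi-square specification test with support vectors. arXiv:2505.04414.
\item Newey, W. K. (1985). Maximum likelihood specification testing and conditional moment tests. \emph{Econometrica} 53, 1047--1070.
\item Pillai, N. S. and Meng, X.-L. (2016). An unexpected encounter with Cauchy and L\'evy. \emph{Annals of Statistics} 44, 2089--2097.
\item Pitman, E. J. G. and Williams, E. J. (1967). Cauchy-distributed functions of Cauchy variates. \emph{Annals of Mathematical Statistics} 38, 916--918.
\item Pollard, D. (2002). \emph{A User's Guide to Measure Theoretic Probability}. Cambridge University Press.
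\item Stute, W., Thies, S. and Zhu, L.-X. (1998). Model checks for regression: an innovation process approach. \emph{Annals of Statistics} 26, 1916--1934.
\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\item Zheng, J. X. (1996). A consistent test of functional form via nonparametric estimation techniques. \emph{Journal of Econometrics} 75, 263--289.
\end{list}}

\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\begin{center}\Large\bf Supplementary Material\end{center}

Section \ref{sec:lem} contains three supporting lemmata, and Section \ref{sec:proofs} proves the results of the main text. The proof of Lemma \ref{lem:nu} uses none of the supporting lemmata.

\section{Supporting Lemmata}\label{sec:lem}

\begin{lemma}\label{lem:small}
Let $G$ be a centered Gaussian element of $\cH_+$ with $\Omega[g]\ge1/M$ on $\cC$. For $b\in\cH_+$, $0<t\le1$ and $R\ge1$,
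\[
\Prob\Big\{\min_{g\in\cC}|\ip g{b+G}|\le t\Big\}\le Ct^{9/10}(\|b\|_++R)^{1/10}+R^{-2}\E\|G\|_+^2,
\]
where $C$ depends only on $M$ and $\nu$. In particular, $b+G\in\cO$ a.s.
\end{lemma}

\begin{proof}
Cover $\cC$ as in Lemma \ref{lem:nu}(a), with radius $t/(\|b\|_++R)$. If $\|G\|_+\le R$ and the minimum is at most $t$, then $|\ip g{b+G}|\le2t$ at one of the centers. At each center this event has probability at most $4t\sqrt{M/(2\pi)}$. The union bound and Markov's inequality give the display. For the last claim, let $t\to0$ and then $R\to\infty$.
\end{proof}

\begin{lemma}\label{lem:couple}
Let Assumptions \ref{a:kernel} and \ref{a:iid}--\ref{a:var} hold, and put $b_n=\sqrt n\,m$. Then
\begin{equation}\label{eq:expand}
\|\sqrt n\,\widehat m-b_n-\sqrt n\,\E_n\psi\|_+=O_p(n^{-1/4}),\qquad\sup_{\|v\|_-\le1}|\widehat\Omega[v]-\Omega[v]|=O_p(n^{-1/4}).
\end{equation}
On an enlarged probability space, there are centered Gaussian elements $G_n$ with covariance form $\Omega$ such that $\E\|G_n\|_+^2\le C$,
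\[
\|\sqrt n\,\widehat m-b_n-G_n\|_+=O_p(n^{-1/7}),\qquad\text{and}\qquad T_n^{-1/2}-\Omega[V(b_n+G_n)]^{1/2}\overset p\to0 .
\]
\end{lemma}

\begin{proof}
\emph{Expansion.} The coordinates of $\psi$ satisfy
\[
|\psi_k|\le\sup_z|e_k(z)|\,\big(|U|+\E|U|+\|\xi\|\,\E\|\dot U\|\big).
\]
Let $\Pi_N$ keep the first $N$ coordinates. By Assumption \ref{a:kernel},
\begin{equation}\label{eq:mom}
\E\|\psi\|_+^4\le C,\qquad\E\|\psi-\Pi_N\psi\|_+^2\le CN^{-20},\qquad\|b_n\|_+\le C\sqrt n .
\end{equation}
We have $\widehat\theta_n-\theta_o=O_p(n^{-1/2})$. With probability tending to one, Assumption \ref{a:smooth} gives, for all $i$,
\[
|U(X_i;\widehat\theta_n)-U_i-\dot U_i^\top(\widehat\theta_n-\theta_o)|\le\bar L(X_i)\|\widehat\theta_n-\theta_o\|^2 .
\]
Also, $\E_n[e(Z)\dot U^\top]$ and its version at $\widehat\theta_n$ differ from $\E[e(Z)\dot U^\top]$ by $O_p(n^{-1/2})$. Together with Assumption \ref{a:lin}, these facts give the first part of \eqref{eq:expand} and $\E_n\|\widehat\psi-\psi\|_+^2=O_p(n^{-1/2})$. By \eqref{eq:mom}, $\E_n[\psi\otimes\psi]-\E[\psi\otimes\psi]=O_p(n^{-1/2})$ in Hilbert--Schmidt norm. The Cauchy--Schwarz inequality now gives the second part of \eqref{eq:expand}.

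\emph{Coupling.} We use Yurinskii's theorem (Pollard, 2002, Chapter 10, Theorem 10). Let $S$ be a sum of independent centered vectors in $\R^N$, and let $\beta_3$ be the sum of the third moments of their norms. For each $\eta>0$ there is a centered Gaussian vector $S'$ with the covariance of $S$ such that
\[
\Prob(\|S-S'\|>3\eta)\le C_0B\,(1+|\log B|/N),\qquad B=\beta_3N\eta^{-3},
\]
where $C_0$ is universal. Apply this to $\Pi_N\sqrt n\,\E_n\psi$ in orthonormal coordinates of $\cH_+$, with $N=\lceil n^{1/20}\rceil$ and $\eta=n^{-1/7}$. Then $B=O(n^{-1/2+1/20+3/7})\to0$. Complete $S'$ to $G_n$ by drawing the remaining coordinates from their conditional Gaussian law. By \eqref{eq:mom}, the remaining coordinates of $G_n$ and of $\sqrt n\,\E_n\psi$ have norm $O_p(n^{-1/2})$. This gives the rate $n^{-1/7}$.

\emph{The statistic.} Take $t=n^{-1/15}$ and $R=\sqrt n$ in Lemma \ref{lem:small}. The bound is $O(n^{-3/50+1/20})\to0$. Thus, with probability tending to one, all $g\in\cC$ satisfy
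\[
|\ip g{b_n+G_n}|>n^{-1/15}\qquad\text{and}\qquad|\ip g{\sqrt n\,\widehat m}|>n^{-1/15}/2 .
\]
Put $V_n=V(b_n+G_n)$ and $\widehat V=V(\sqrt n\,\widehat m)$. Then $\|V_n\|_-=O_p(n^{1/15})$ and $\|\widehat V-V_n\|_-=O_p(n^{2/15-1/7})=o_p(1)$. On the same event $T_n^{-1}=\widehat\Omega[\widehat V]$, so
\[
\big|T_n^{-1/2}-\Omega[V_n]^{1/2}\big|\le\widehat\Omega[\widehat V-V_n]^{1/2}+\big|\widehat\Omega[V_n]-\Omega[V_n]\big|^{1/2}=o_p(1)+O_p(n^{1/15-1/8}).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:nomin}
Let $f$ satisfy the regularity conditions of Theorem \ref{thm:cantor} with $q=1$, and suppose that $\E W_{f,\Sigma}=1$ for all positive definite $\Sigma$. Put $F(t)=f(t,1)$ and $\gamma=F'/F$. Then there are no $\eta,c>0$ such that $\gamma$ is integrable on $(-\eta,\eta)$ and
\begin{equation}\label{eq:nomin}
ct^2\le t\gamma(t)\le1/2\qquad\text{for almost every }|t|<\eta .
\end{equation}
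\end{lemma}

\begin{proof}
Let $Y=(\lambda\sN_1,\sN_2)$, with $\lambda>0$ and $\sN_1,\sN_2$ independent standard normal. Put $t=Y_1/Y_2$. By homogeneity, $\nabla\log f(Y)=Y_2^{-1}(\gamma(t),1-t\gamma(t))$. Hence
\begin{equation}\label{eq:Wplane}
W_{f,\Sigma}=\frac{\sN_2^2}{\lambda^2\gamma(t)^2+(1-t\gamma(t))^2}.
\end{equation}
The density of $t$ is $\lambda/\{\pi(\lambda^2+t^2)\}$, and $\E[\sN_2^2\mid t]=2\lambda^2/(\lambda^2+t^2)$. The condition $\E W_{f,\Sigma}=\E\sN_2^2$ therefore says that, for every $\lambda>0$,
\begin{equation}\label{eq:k}
\int_\R k(\lambda,t)\,dt=0,\qquad k(\lambda,t)=\frac{\lambda^2}{(\lambda^2+t^2)^2}\bigg[\frac1{\lambda^2\gamma^2+(1-t\gamma)^2}-1\bigg].
\end{equation}

Suppose that $\eta$ and $c$ exist. For almost every $|t|<\eta$, put $H=1/|\gamma(t)|-|t|$. Then $|t|\le H$ and $1/(2|\gamma|)\le H\le1/|\gamma|$. The bracket in \eqref{eq:k} equals
\[
\frac{(H+|t|)^2}{\lambda^2+H^2}-1=\frac{2H|t|+t^2-\lambda^2}{\lambda^2+H^2}.
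\]
The elementary integrals
\[
\int_0^\infty\frac{\lambda^2\,d\lambda}{(\lambda^2+t^2)^2(\lambda^2+H^2)}=\frac{\pi}{4|t|(|t|+H)^2},\qquad\int_0^\infty\frac{\lambda^2\,d\lambda}{(\lambda^2+t^2)^2}=\frac\pi{4|t|}
\]
show that $\int_0^\infty k(\lambda,t)\,d\lambda=0$. As $\lambda$ increases, $k$ changes sign once, from positive to negative. Thus $\int_0^Bk(\lambda,t)\,d\lambda\ge0$ for every $B>0$.

For $|t|<\eta$, the negative part of $k$ is at most $1/(\lambda^2+H^2)$, whose integral in $\lambda$ is at most $\pi|\gamma(t)|$. For $|t|\ge\eta$, we have $k\ge-\lambda^2/t^4$. So the negative part is integrable on $(0,B)\times\R$, and the order of integration may be exchanged.

If $0<\lambda\le B\le t\le2B<\eta$, the bracket is at least $t/H\ge t\gamma(t)\ge cB^2$. The integral of $\lambda^2/(\lambda^2+t^2)^2$ over this square is a positive constant $c'$ that does not depend on $B$. Integrating \eqref{eq:k} over $\lambda\in(0,B)$ now gives $0\ge cc'B^2-CB^3$. This is false for small $B$.
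\end{proof}

\section{Proofs of results in the main text}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:nu}}

\emph{Step 1: finite substitutes for a Gaussian vector.} We claim that, for every large $N$, there is a symmetric random vector $\zeta$ in $\R^N$ with at most $2N^4$ values such that, for all unit vectors $y$,
\begin{equation}\label{eq:block}
\sup_t|\Prob(\ip\zeta y\le t)-\Prob(\sN\le t)|\le1/N,\qquad\E\ip\zeta y^2\le2,\qquad\|\zeta\|\le\sqrt2N^2 .
\end{equation}
Draw $N^4$ independent standard normal vectors. Half-spaces have VC dimension $N+1$. Hence the expected maximal error of the empirical measure over half-spaces is $O((N/N^4)^{1/2})=o(1/N)$ (Vershynin, 2018, Theorem 8.3.23). The expected squared Frobenius distance between the empirical second-moment matrix and the identity is $(N^2+N)/N^4$. So the empirical law of some sample satisfies the first two bounds. Multiplying by an independent random sign preserves them. Each pair $\pm\zeta$ has mass at least $N^{-4}$, so the second bound implies the third.

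\emph{Step 2: the measure.} Fix a large integer $N_1$. Put $N_0=0$, and $N_j=N_{j-1}^2$ for $j\ge2$. Put $\sigma_1=1$, and $\sigma_j=N_j^{-103}=N_{j-1}^{-206}$ for $j\ge2$. For $N_{i-1}<k\le N_i$, define
\[
d_{jk}=0\ \ (j<i),\qquad d_{ik}=\Big(1-\sum_{l>i}\sigma_l^2\Big)^{1/2},\qquad d_{jk}=\sigma_j\ \ (j>i).
\]
Then, for all $k$ and $J$,
\begin{equation}\label{eq:d}
\sum_jd_{jk}^2=1,\qquad\sum_{j\ge J}d_{jk}^2\ge\sigma_J^2 .
\end{equation}
Let $\Delta_j=\operatorname{diag}(d_{jk})_k$, whose entries vanish for $k>N_j$. Let $\zeta_j\in\R^{N_j}$ be independent vectors as in Step 1, and put
\[
g^0=\sum_{j\ge1}\Delta_j\zeta_j .
\]

For $j\ge2$, we have $\max_kd_{jk}k^{-206}\le N_{j-1}^{-206}$, so $\|\Delta_j\zeta_j\|_-\le\sqrt2N_j^{-101}$. The series therefore converges uniformly in $\cH_-$, and $g^0$ has compact support. The terms with $j>J$ have total norm at most $N_{J+1}^{-100}$. The sum of the first $J$ terms takes at most $\prod_{j\le J}2N_j^4\le N_J^{10}$ values. If $N_{J+1}^{-100}\le t<N_J^{-100}$, the support is thus covered by $N_J^{10}\le t^{-1/10}$ balls of radius $t$. Moving the centers into the support and allowing all $t\le1$ only changes the constant. This proves (a) for $g^0$ and for its translates.

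By this covering, the possible values of $\ip{g^0}{x_0}$ form a Lebesgue null set. We can therefore choose $|\lambda|\le1/N_1$ such that $g=g^0+\lambda x_0/\|x_0\|$ never satisfies $\ip g{x_0}=0$. Let $\nu$ be the law of $g$. Then (a) and (d) hold.

\emph{Step 3: proof of (b).} Let $x\in\cH_+$ with $\|x\|=1$. The Kolmogorov distance is subadditive under convolution. By \eqref{eq:block} and \eqref{eq:d}, the sum $\sum_{j\ge J}\ip{\zeta_j}{\Delta_jx}$ is therefore within Kolmogorov distance $\sum_{j\ge J}1/N_j\le2/N_J$ of a centered normal law with variance at least $\sigma_J^2$. When $J=1$, that variance is one. Conditioning on the earlier terms gives
\[
\nu\{|\ip gx|\le t\}\le t/\sigma_J+4/N_J\qquad\text{for every }J\ge1 .
\]
Let $t<1$. If $N_1^{104}>1/t$, take $J=1$, which gives the bound $5t^{1/208}$. Otherwise take the largest $J$ with $N_J^{104}\le1/t$. The right side is then at most $5/N_J$, and $N_J^{208}>1/t$ gives the same bound.

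Taking $J=1$ and including the shift, $\ip gx$ is within Kolmogorov distance $3/N_1$ of $\sN$. Since $\Prob(|\sN|>1/2)>0.6$, the third inequality in (b) holds for large $N_1$. By independence and symmetry, the second moment of $\ip gx$ is at most $2\sum_j\|\Delta_jx\|^2+\lambda^2\le3$.

\emph{Step 4: proof of (c).} For $\|x\|=1$, Step 3 gives
\begin{align*}
|\log\delta(x)|&\le\int_0^\infty\big|\nu\{|\ip gx|\le t\}-\Prob(|\sN|\le t)\big|\,\frac{dt}t\\
&\le\int_0^\infty\min\{6/N_1,\,5t^{1/208},\,3t^{-2}\}\,\frac{dt}t .
\end{align*}
The last integral does not depend on $x$ and tends to zero as $N_1\to\infty$. Since $\delta(tx)=|t|\delta(x)$, the two-sided bound follows for large $N_1$. This bound gives continuity at zero. If $x_n\to x\ne0$, then (b) shows that $\log|\ip g{x_n}|$ converges in $\nu$-probability and is uniformly integrable. Hence $\delta(x_n)\to\delta(x)$. \qed

\subsection{Proof of Theorem \ref{thm:gauss}}

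Lemma \ref{lem:small} gives $b+G\in\cO$ a.s. In Steps 1--3, $\nu$ may be any probability measure on $\cC$.

\emph{Step 1: a rotation identity.} The rotation used here is that of Pillai and Meng (2016). The use of analytic functions for Cauchy identities goes back to Pitman and Williams (1967) and Letac (1977). We insert an additional factor to keep track of the drift.

Let $L$ be centered and jointly Gaussian with $G$. Put $b=\E[LG]$ and $\varsigma^2=\E L^2$. Take an independent copy $(G^\dagger,L^\dagger)$, and define
\[
\Gamma=G+\ii G^\dagger,\qquad\Lambda=L+\ii L^\dagger,\qquad u(g)=\ip g\Gamma\big/\overline{\ip g\Gamma},\qquad F(z)=\int\frac{1-u(g)z^2}{1+u(g)z^2}\,\nu(dg).
\]
Since $|u|=1$, the function $F$ is holomorphic with positive real part in the unit disc. Thus $e^{-sF}$ is bounded and holomorphic there, and
\begin{equation}\label{eq:taylor}
e^{-sF(z)}=e^{-s}\Big(1+2sz^2\!\int u\,d\nu+O(z^4)\Big).
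\end{equation}

For $|z|=1$, the pair $(z\Gamma,z\Lambda)$ has the law of $(\Gamma,\Lambda)$. By Fubini's theorem, almost surely $\operatorname{Re}(z\Gamma)\in\cO$ for almost every $z$ on the circle. At such a point, $F$ extends continuously, with
\[
F(z)=-\ii\,\big\langle V(\operatorname{Re}z\Gamma),\operatorname{Im}z\Gamma\big\rangle .
\]
Write $V=V(G)$. Whenever $h(\Lambda)$ is integrable, averaging over rotations gives
\begin{equation}\label{eq:rot}
\E\big[h(\Lambda)e^{\ii s\ip V{G^\dagger}}\big]=\E\int_0^{2\pi}h(e^{\ii\vartheta}\Lambda)\,e^{-sF(e^{\ii\vartheta})}\frac{d\vartheta}{2\pi}.
\end{equation}
The Fourier coefficients of a bounded holomorphic function on the circle are its Taylor coefficients, and those of negative order vanish. We can therefore evaluate the inner integral by \eqref{eq:taylor}.

\emph{Step 2: part (i).} Take $h=1$ and condition on $G$ on the left. This gives $\E e^{-s^2\Omega[V]/2}=e^{-s}$ for all $s>0$. The right side equals $\E e^{-s^2/(2\sN^2)}$, so $\Omega[V]$ has the law of $1/\sN^2$.

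\emph{Step 3: part (ii).} Put $Q=\ip Vb$. Given $(G,L)$, the variable $L^\dagger+s\ip V{G^\dagger}$ is centered normal with variance $\varsigma^2+2sQ+s^2\Omega[V]$. Its covariance with $L^\dagger$ is $\varsigma^2+sQ$. Define
\[
\Psi=e^{L-\varsigma^2/2}\,e^{-sQ-s^2\Omega[V]/2}.
\]
For $h(\Lambda)=e^\Lambda$, the left side of \eqref{eq:rot} is $\E\Psi$, and the inner integral on the right is $e^{-s}$. Next take
\[
h(\Lambda)=\tfrac12(\Lambda-\overline\Lambda)e^\Lambda=\ii L^\dagger e^\Lambda .
\]
The left side is now $-\E[(\varsigma^2+sQ)\Psi]$. Since \eqref{eq:taylor} has no linear term, the inner integral is $-|\Lambda|^2e^{-s}/2$, whose mean is $-\varsigma^2e^{-s}$. Therefore
\begin{equation}\label{eq:two}
\E\Psi=e^{-s},\qquad\E[Q\Psi]=0 .
\end{equation}
Both variables are integrable, being linear combinations of conditional expectations of integrable variables. For finitely many instruments, the first identity is closely related to the Jacobian identity of Aomoto and Forrester (2000).

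By the Cameron--Martin formula, weighting by $e^{L-\varsigma^2/2}$ shifts $G$ by $b$. Combining this with \eqref{eq:two} gives
\begin{equation}\label{eq:gap}
\E e^{-s^2/(2W(b))}-e^{-s}=\E\Big[e^{L-\varsigma^2/2}e^{-s^2\Omega[V]/2}\big\{1-(1+sQ)e^{-sQ}\big\}\Big]\ge0,
\end{equation}
because $(1+y)e^{-y}\le1$ for all real $y$, with equality only at zero.

For arbitrary $b\in\cH_+$, apply \eqref{eq:gap} to $G_\eta=G+\eta\sN b$ and $L=\sN/\eta$, with $\sN$ independent of $G$. Here $\E[LG_\eta]=b$, and the covariance form is $\Omega[v]+\eta^2\ip vb^2$. Let $\eta\to0$. Since $V$ is continuous at $b+G\in\cO$, bounded convergence gives \eqref{eq:laplace}.

\emph{Step 4: part (iii).} Equality in \eqref{eq:gap} would imply $\ip{V(G)}b=0$ a.s. The laws of $G+tb$ are mutually absolutely continuous. So, almost surely, $\ip{V(G+tb)}b=0$ for all rational $t$. But the derivative of this function at $t=0$ is
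\[
-\int\frac{\ip gb^2}{\ip gG^2}\,\nu(dg),
\]
which is negative by Lemma \ref{lem:nu}(b). Hence the inequality is strict.

Now take $h(\Lambda)=L^2=(\Lambda^2+2|\Lambda|^2+\overline\Lambda^2)/4$ in \eqref{eq:rot}. This gives
\[
\E\big[L^2e^{-s^2/(2W(0))}\big]=e^{-s}\,\E\Big[\tfrac12|\Lambda|^2+\tfrac s2\,\overline\Lambda^2\!\int u\,d\nu\Big].
\]
For fixed $g$, Gaussian regression gives $\Lambda=(\ip gb/\Omega[g])\ip g\Gamma+\Lambda'$, where $\Lambda'$ is independent of $\ip g\Gamma$ and $\E\Lambda'=\E\Lambda'^2=0$. Thus $\E[\overline\Lambda^2u(g)]=2\ip gb^2/\Omega[g]$, and
\[
\E\big[(L^2-\varsigma^2)e^{-s^2/(2W(0))}\big]=A(b)\,se^{-s}=A(b)\,\E\big[(\sN^2-1)e^{-s^2/(2\sN^2)}\big].
\]
The last equality follows from the first, applied to a measure with one atom. By uniqueness of Laplace transforms of finite signed measures,
\[
\E[(L^2-\varsigma^2)\mathbf 1\{W(0)>c\}]=A(b)\,\E[(\sN^2-1)\mathbf 1\{\sN^2>c\}]=2\sqrt c\,\phi(\sqrt c)\,A(b).
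\]
Finally, $\Prob\{W(tb)>c\}=\E[e^{tL-t^2\varsigma^2/2}\mathbf 1\{W(0)>c\}]$. This function of $t$ is analytic. It is even, because $W(0)$ is unchanged when $(G,L)$ changes sign. Its Taylor expansion is the stated one. \qed

\subsection{Proof of Theorem \ref{thm:main}}

\emph{A weak-type bound.} For a Borel set $B\subset\cC$, put $V_B(x)=\int_Bg\,\ip gx^{-1}\nu(dg)$. Let $G$ be as in Theorem \ref{thm:gauss} and let $b\in\cH_+$. If $\nu(B)>0$, part (ii) of that theorem for the measure $\nu(\cdot\mid B)$ gives
\[
\E\big[1-e^{-s^2\Omega[V_B(b+G)]/2}\big]\le1-e^{-s\nu(B)}\le s\nu(B).
\]
Markov's inequality with $s=2/\lambda$ yields
\begin{equation}\label{eq:weak}
\Prob\{\Omega[V_B(b+G)]^{1/2}>\lambda\}\le3\nu(B)/\lambda\qquad(\lambda>0).
\end{equation}
This also holds when $\nu(B)=0$.

For (i) and (ii), use the coupling of Lemma \ref{lem:couple}, and put $r_n=\|b_n\|=(n\,\ICM)^{1/2}$. Note that $\Omega[\cdot]^{1/2}$ is a seminorm bounded by $C\|\cdot\|_-$.

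\emph{Part (i).} Let $B_n=\{g:|\ip g{b_n}|>r_n^{1/2}\}$. By Lemma \ref{lem:nu}(b), $\nu(B_n)\le3r_n\to0$. By \eqref{eq:weak}, both $\Omega[V_{B_n}(b_n+G_n)]$ and $\Omega[V_{B_n}(G_n)]$ tend to zero in probability. Lemma \ref{lem:small} with $b=0$ gives $1/\min_\cC|\ip g{G_n}|=O_p(1)$. Outside $B_n$, the drift changes each denominator by at most $r_n^{1/2}$. Therefore
\[
\|V_{B_n^c}(b_n+G_n)-V_{B_n^c}(G_n)\|_-\overset p\to0 .
\]
It follows that $T_n^{-1/2}=\Omega[V(G_n)]^{1/2}+o_p(1)$. By Theorem \ref{thm:gauss}(i), the leading term has the law of $1/|\sN|$ for every $n$.

\emph{Part (ii).} Now let $B_n=\{g:|\ip g{b_n}|\le r_n^{1/2}\}$. By Lemma \ref{lem:nu}(b), $\nu(B_n)\le5r_n^{-1/416}\to0$. So $\Omega[V_{B_n}(b_n+G_n)]\overset p\to0$ by \eqref{eq:weak}. Outside $B_n$, we have $|\ip g{b_n+G_n}|\ge r_n^{1/2}-C\|G_n\|_+$, which diverges in probability. Hence $\Omega[V(b_n+G_n)]\overset p\to0$, and Lemma \ref{lem:couple} gives $T_n\overset p\to\infty$.

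\emph{Part (iii).} All expectations are under $P_o$. The log likelihood ratio equals $t\sqrt n\,\E_n\ell-t^2\E\ell^2/2+o_p(1)$. By \eqref{eq:expand} and the central limit theorem in Hilbert space, $(\sqrt n\,\widehat m,\sqrt n\,\E_n\ell)$ converges under $P_o$ to a centered Gaussian pair $(G,L)$. Its cross-covariance is
\[
\E[LG]=\E[\ell\psi]=\E[a_*(Z)e(Z)]=b .
\]
The condition on $a$ implies that $a_*$ is not a.s.\ zero. So $b\ne0$ by Assumption \ref{a:kernel}.

Under $\mathbb H_{an}(t)$, Le Cam's third lemma gives $\sqrt n\,\widehat m\overset d\to tb+G$, and contiguity preserves the consistency of $\widehat\Omega$. Since $tb+G\in\cO$ a.s., the continuous mapping theorem gives $T_n\overset d\to W(tb)$. This law is absolutely continuous with respect to $\chi_1^2$, so $\beta(t)=\Prob\{W(tb)>c_\alpha\}$.

Theorem \ref{thm:gauss}(iii) gives the expansion of $\beta$. Its strict inequality shows that $W(tb)$ is not $\chi_1^2$ when $t\ne0$. The argument for (ii), with $b_n$ replaced by $tb$, shows that $\beta(t)\to1$ as $|t|\to\infty$. Finally, Lemma \ref{lem:nu}(b) gives $\int\ip gb^2d\nu\ge\|b\|^2/8$, and $\|b\|^2=\E[K(Z,Z^\dagger)a_*(Z)a_*(Z^\dagger)]$. This is the bound on $A(b)$. \qed

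\subsection{Proof of Theorem \ref{thm:cantor}}

Replacing $f$ by $f^{1/q}$ multiplies the Wald statistic by $q^2$ and does not affect (ii) or (iii). So assume $q=1$. The hypotheses are invariant under invertible linear changes of coordinates. In any coordinates, we write $F(t)=f(t,1)$ and $\gamma=F'/F$.

\emph{Part (i).} Choose coordinates with $(0,1)\notin E$, and let $\lambda\to0$ in \eqref{eq:Wplane}. Then $W_{f,\Sigma}\to\sN_2^2$ a.s. The common law is therefore $\chi_1^2$. In particular, Lemma \ref{lem:nomin} applies in every coordinate system.

\emph{Part (ii).} Take $\Sigma=I$ and write $Y$ in polar coordinates $(R,\vartheta)$. Then
\[
W_{f,I}^{-1/2}=R^{-1}\{1+(\partial_\vartheta\log f)^2\}^{1/2}.
\]
By (i), the left side has infinite mean. Since $R$ is independent of $\vartheta$ and $\E R^{-1}<\infty$, we get $\int|\partial_\vartheta\log f|\,d\vartheta=\infty$. On the circle, $f$ is bounded away from zero. So its derivative is not integrable, and $f$ has unbounded variation.

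\emph{Part (iii).} Let $E'$ be the set of unit vectors that have no neighborhood on which $f$ is concave. This set is closed. By homogeneity, $f$ is concave near $(t,1)$ if and only if $F$ is concave near $t$.

\emph{$E'$ is nonempty.} Otherwise $F$ would be positive and concave on $\R$, and hence constant. But $F(t)/|t|\to f(1,0)>0$ as $|t|\to\infty$.

\emph{$E'$ is contained in $E$.} Suppose that the Hessian of $f$ is not negative semidefinite at some $x\notin E$. Euler's relation gives $\nabla f(x)^\top x=f(x)>0$ and $\nabla^2f(x)x=0$. Choose coordinates in which $x=(0,1)$ and the first basis vector is annihilated by $\nabla f(x)$. Then $F'(0)=0$ and $F''(0)>0$. So \eqref{eq:nomin} holds near zero with $\gamma$ bounded, contrary to Lemma \ref{lem:nomin}. Thus $f$ is locally concave outside $E$. In particular, $E'$ is null in the circle and nowhere dense.

\emph{$E'$ has no isolated point.} Suppose that $x$ is isolated in $E'$, and choose a basis $(u,x)$. For small $\eta$, the function $F$ is continuous and concave on each of $(-\eta,0]$ and $[0,\eta)$. It is not concave on their union, so $F'(0-)<F'(0+)$, where infinite values are allowed. Replacing $u$ by $u-\kappa x$ replaces $F(t)$ by $(1-\kappa t)F(t/(1-\kappa t))$ near zero. This subtracts $\kappa f(x)$ from both one-sided derivatives and preserves concavity on each side. We may therefore assume that $F'(0-)<0<F'(0+)$.

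It follows that $t\gamma(t)\ge c|t|$ almost everywhere near zero, for some $c>0$. Concavity on each side gives $tF'(t)\le F(t)-F(0)$, which tends to zero with $t$. Also, $F$ is positive, continuous and monotone on each side near zero, so $\gamma$ is integrable there. Thus \eqref{eq:nomin} holds on a small interval, again contrary to Lemma \ref{lem:nomin}.

Hence $E'$ is a Cantor set contained in $E$. \qed

\subsection{Proof of Proposition \ref{prop:avg}}

Let $\Theta=Y/\|Y\|$, which is uniform on the sphere and independent of $\|Y\|$. Both $\|Y\|^2T(\Theta)$ and $\|Y\|^2\Theta_1^2$ are $\chi_1^2$. The characteristic function of $\log\|Y\|^2$ is $2^{\ii t}\Gamma(d/2+\ii t)/\Gamma(d/2)$, where $\Gamma$ is now the gamma function, and it has no zeros. Taking logarithms and dividing characteristic functions shows that $T(\Theta)$ has the law of $\Theta_1^2$.

The vector $Y+\rho u$ is also spherically symmetric, so its direction is uniform and independent of its length. By homogeneity, $T(Y+\rho u)$ has the law of $(Y_1+\rho u_1)^2$. This proves the identity.

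Power functions in a Gaussian shift model are continuous. If one is at least another and their averages agree on every sphere, they are equal. \qed

\end{document}
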